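# A Quasi-Polynomial Function Emulation Approach for Well-Conditioned Doubly Intractable Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Function emulation replaces an intractable normalising function by an approximation built in advance from model simulations. It has been confined to a few parameters because its cost is expected to grow exponentially with their number $p$. We show that for exponential families the exponential cost comes from a condition number $\kappa$, and that the cost of dimension alone is quasi-polynomial. We assume a strongly log-concave posterior, a crude pilot estimate, and a bound on the Fisher information that survives small linear and quadratic perturbations of the model. At fixed accuracy and for $\kappa\le p$, the whole posterior can be emulated in total variation from $\exp\{O(\kappa\log^2p)\}$ simulations. The data set need not be large relative to $p$. Conversely, any method that sees the model only through simulation needs $\exp\{\Omega(\log^2p+\kappa\log(2p/\kappa))\}$ simulations in the worst case. The optimal number for bounded $\kappa$ is therefore $\exp\{\Theta(\log^2p)\}$. For isotropic Gaussian priors and bounded $\kappa$, we also give an explicit algorithm whose total computing time is $\exp\{O(\log^3p)\}$.

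*Keywords: doubly intractable distributions; function emulation; curse of dimensionality; Markov random fields; stochastic localization; minimax complexity*

## 1 Introduction

Many models for lattice data, networks and point patterns have the form
$$P_\theta(dx)=\frac{e^{\theta\cdot S(x)}}{Z(\theta)}\,\mu(dx),\qquad \theta\in\Theta\subset\mathbb R^p,$$
where $P_\theta$ can be simulated but $Z(\theta)$ cannot be evaluated. With prior $\pi_0$ and observed statistic $s$, the posterior
$$\pi(\theta)\propto\pi_0(\theta)\,e^{\theta\cdot s}/Z(\theta)$$
is called doubly intractable.

Park and Haran (2018) move all simulation ahead of the Markov chain Monte Carlo (MCMC) run. They estimate $\log Z$ at a set of particles by importance sampling, interpolate with a Gaussian process, and use the interpolant in a Metropolis–Hastings algorithm. Their error bound has no rate. They recommend the method for $p\le4$, expect the number of particles to grow exponentially with $p$, and leave higher dimensions open.

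We study how many simulations the best emulator needs. For well-conditioned models the answer is $p^{\Theta(\log p)}$, which is larger than any polynomial but far from exponential. An exponential cost does occur once the condition number is of order $p$.

The upper bound uses structure that generic interpolation ignores. The gradient of $\log Z$ is a time slice of a solution of the viscous Burgers equation. We show that, along the associated diffusion, the Hermite coefficients of logarithmic degree determine that slice to high accuracy. The higher coefficients need not be small, but they carry almost no further information.

Section 2 reviews earlier work. Section 3 gives the algorithms and theorems, Section 4 applies them, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Computational Methods

### 2.1 Bayesian Methods for Doubly Intractable Distributions

Auxiliary variable methods (Møller et al., 2006; Murray et al., 2006; Liang, 2010) simulate the model at every iteration; see Haran, Kang and Park (2026) for a review. Normal approximations avoid this cost, but their justification needs far more observations than parameters (Ghosal, 2000).

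### 2.2 Function Emulation

Other precomputation schemes use grids (Boland et al., 2018; Bazahica et al., 2026) or gradient-enhanced Gaussian processes (Vu et al., 2023). To our knowledge, none has a guarantee that is subexponential in $p$. Harris and Kolmogorov (2020) give nearly optimal bounds for estimating $Z$ over an interval when $p=1$. We adopt their convention that the model is accessed through a simulator.

Quasi-polynomial bounds are known for other learning problems, such as learning Gaussian mixtures (Gatmiry, Kelner and Lee, 2024). Chandrasekaran et al. (2026) obtain low-degree approximations from localization schemes. The preprint arXiv:2612.27425 studies distribution learning under a covariance condition on tilted measures that resembles our Assumption 2. We know it only in part and claim no priority for that condition. In our problem no samples from the target are available.

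Our proofs borrow the following ideas:

- determining modes, from fluid dynamics (Foias and Prodi, 1967);
- stochastic localization (Eldan, 2013);
- proximal steps in Wasserstein space (Salim et al., 2020) and optimization over convex sets of transport maps (Jiang et al., 2024);
- Gaussian decoupling of spin systems (Bauerschmidt and Bodineau, 2019);
- iterated Poincaré inequalities for polynomials (Kothari and Steinhardt, 2017; see Li and Zadik, 2026, for the link with cumulants);
- polynomial chaos (Ghanem and Spanos, 1991).

## 3 Markov Chain Monte Carlo Using High-Dimensional Function Emulation

### 3.1 Outline

Write $A=\log Z$ and $m(\theta)=\nabla A(\theta)=E_\theta S$. A *simulation* at $\theta$ returns $S(X)$ for an exact, independent draw $X\sim P_\theta$. An *emulation procedure* knows $\pi_0$, $s$, and the pilot estimate and constants of Section 3.3, but not $\mu$. It runs simulations at adaptively chosen points and then outputs a distribution $\hat\pi$. Its error is $\|\hat\pi-\pi\|_{TV}$, computed with the simulations held fixed.

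Both algorithms below regress simulated statistics on the Gaussian variables that generated the particles, and then move the particles. They are written in units where the constant $L$ of Section 3.3 equals one. This is arranged by replacing $(\theta,S)$ with $(\sqrt L\,\theta,S/\sqrt L)$.

### 3.2 Function Emulation Algorithms

Let $\gamma=N(0,I_p)$. Let $\mathcal C$ be the set of $\sqrt\kappa$-Lipschitz maps $T:\mathbb R^p\to\Theta$ that are gradients of convex functions. Write $T_\#\gamma$ for the law of $T(z)$ when $z\sim\gamma$.

**Algorithm 1 (normalising function emulation).**

*Part 1.* Start from the constant map $T_0\equiv\tilde\theta$. For $k=0,\dots,K$:

- *Step 1.* Draw independent $z_i\sim\gamma$ and run one simulation at each particle $T_k(z_i)$.
- *Step 2.* Select a log normalising function $\hat A_k$ whose gradient fits these simulations, by the rule in Appendix A.3.
- *Step 3.* Set
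$$T_{k+1}=\arg\min_{T\in\mathcal C}\Big\{\mathrm{KL}(T_\#\gamma\,\|\,\pi_0)+\tfrac12\big\|T-T_k+\nabla\hat A_k\circ T_k-s\big\|^2_{L^2(\gamma)}\Big\}.$$

*Part 2.* Put $\hat Z=\exp\hat A_K$ and run MCMC for $\hat\pi\propto\pi_0\,e^{\theta\cdot s}/\hat Z$.

The second algorithm needs only averages. It assumes the prior $N(0,\alpha_0^{-1}I)$ and stores polynomials in independent variables $\xi_0,\xi_1,\ldots\sim\gamma$. Let $\mathrm{He}_\nu$ denote the orthonormal Hermite polynomials.

**Algorithm 2 (polynomial emulation).** Start from $\vartheta_0=\tilde\theta+\xi_0$. For $j=0,\dots,J-1$:

- *Step 1.* Draw $N$ independent triples $(g,S,S')$. Here $g=(\xi_0,\dots,\xi_j)$, $S$ is simulated at $\vartheta_j(g)$, and $S'$ is simulated at $\vartheta_j(g')$ for an independent copy $g'$.
- *Step 2.* With bars denoting sample averages, set
$$F_j=\bar S+\sum_{1\le|\nu|\le D}\overline{\mathrm{He}_\nu(g)(S-S')}\;\mathrm{He}_\nu .$$
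- *Step 3.* Set $\vartheta_{j+1}=\vartheta_j-\tau(\alpha_0\vartheta_j+F_j-s)+\sqrt{2\tau}\,\xi_{j+1}$.

The output $\hat\pi$ is the law of $\vartheta_J$. Evaluating this polynomial at fresh Gaussian inputs gives independent draws from $\hat\pi$.

### 3.3 Theoretical Justifications

The set $\Theta$ is closed and convex with nonempty interior. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Assumption 1.** The prior has support $\Theta$, and $\pi_0(\theta)e^{\alpha_0|\theta|^2/2}$ is log-concave. Also $\mathrm{Cov}_\theta(S)\succeq\alpha_1I$ on $\Theta$. Here $\alpha_0,\alpha_1\ge0$ and $\alpha=\alpha_0+\alpha_1>0$.

**Assumption 2.** For all $\theta\in\Theta$, all $u$ in the convex hull of $m(\Theta)$, all $|v|_\infty\le r/\sqrt L$ and $t\in\{0,1/(4L)\}$, the measure
$$\exp\{(\theta+v)\cdot S-t|S-u|^2/2\}\,\mu$$
is finite, and after normalisation it satisfies $\mathrm{Cov}(S)\preceq LI$.

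**Assumption 3.** A pilot estimate $\tilde\theta\in\Theta$ satisfies $\sqrt L\,|\tilde\theta-E_\pi\theta|\le R$, where $R\ge3$.

Assumption 1 permits a uniform prior on a box. Assumption 2 expresses that the model stays away from phase transitions. For an accuracy $0<\epsilon\le1/4$, put
$$\kappa=L/\alpha,\qquad \Lambda=p\,\kappa\,\epsilon^{-1}\log R,$$
and suppose $\kappa\ge2$. The pilot enters only through $\log R$, so it may be very poor.

**Theorem 1.** *There is an absolute constant $C_0$ for which the following holds. Suppose Assumptions 1–3 hold with $r^2\ge C_0\log\Lambda$. Then Algorithm 1 can be run with at most*
$$\exp\{C\kappa\log^2\Lambda\}$$
*simulations so that, with probability at least $9/10$,*
$$\|\hat\pi-\pi\|_{TV}\le\epsilon\qquad\text{and}\qquad\mathrm{Var}_\pi(\log\hat Z-\log Z)\le\epsilon^2 .$$

**Theorem 2.** *Let $p\ge C$ and $2\le\kappa\le p$. There are a Gaussian prior with identity covariance, an observation $s$, and a finite family of models satisfying Assumptions 1–3 with $\alpha=1$, $L=\kappa$, $\tilde\theta=0$, $R=2p$ and every $r$, with the following property. Any emulation procedure that has error at most $1/4$ with probability at least $2/3$ on each model needs a budget of at least*
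$$\exp\{c\log^2p+c\,\kappa\log(2p/\kappa)\}$$
*simulations.*

**Corollary 1.** *Fix $\kappa\ge2$ and $\epsilon\le1/4$. Over problems with $\Theta=\mathbb R^p$ that satisfy Assumptions 1–3 with $R=2p$, the minimax number of simulations is $\exp\{\Theta(\log^2p)\}$.*

Theorem 1 counts simulations only. The next result also bounds the computation.

**Theorem 3.** *Suppose $\Theta=\mathbb R^p$, $\pi_0=N(0,\alpha_0^{-1}I)$, and Assumptions 1–3 hold. Then Algorithm 2 can be run with degree $D\le C\kappa^3\log^2\Lambda$ so that $\|\hat\pi-\pi\|_{TV}\le\epsilon$ with probability at least $9/10$. The number of simulations, the number of other real arithmetic operations, and the cost of each later draw are all at most $\exp\{C\kappa^3\log^3\Lambda\}$.*

## 4 Applications

If $\Theta=\mathbb R^p$ and $|S|$ is constant, as for $\pm1$-valued statistics, Assumption 2 says only that the Fisher information is at most $LI$. We now check it for two further classes, using the inequality
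$$(1-\rho)\,\mathrm{Var}f\le\sum_aE\,\mathrm{Var}(f\mid x_{-a}),\tag{1}$$
where $a$ ranges over sites. It holds when Dobrushin's interdependence matrix has spectral radius at most $\rho<1$ (Wu, 2006). It also holds for Ising models, with arbitrary fields, when the eigenvalues of the coupling matrix lie in an interval of length $\rho<1$ (Eldan, Koehler and Zeitouni, 2022).

### 4.1 Markov Random Fields with Many Interaction Parameters

Let $\mu$ be a product measure on finite-valued spins. Let each $S_i$ be a sum of at most $n_0$ terms. Each term is bounded by one in absolute value and involves at most $b$ sites, and each site appears in at most $\Delta$ terms in total. If $|\theta|_\infty\le1/(4b\Delta)$ on $\Theta$, then Assumption 2 holds with
$$L=64b^2\Delta^2\max(n_0,r^2).$$

To see this, let $n_{ia}$ count the terms of $S_i$ that involve site $a$, and let $n_{iaa'}$ count those involving both $a$ and $a'$. Since $|S_i-u_i|\le2n_0$, a mixed second difference of the perturbed exponent at sites $a\ne a'$ is at most
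$$\sum_i\big\{(4|\theta_i+v_i|+8tn_0)\,n_{iaa'}+4t\,n_{ia}n_{ia'}\big\}.$$
The Dobrushin coefficient is at most a quarter of this. Hence the row sums are at most $1/4+b\Delta(r/\sqrt L+n_0/L)<1/2$. For a unit vector $w$, (1) gives
$$\mathrm{Var}(w\cdot S)\le2\sum_a\Big(\sum_i|w_i|n_{ia}\Big)^2\le2b\Delta n_0\le L.$$

Suppose that $\alpha/n_0$ is bounded below, that $b,\Delta,\epsilon$ are fixed, and that $R\le e^p$. Theorem 1 then uses $\exp\{O(\log^2p)\}$ simulations if $n_0\ge\log p$. It uses $\exp\{O(\log^3p)\}$ even if every interaction has its own parameter.

### 4.2 Autologistic Regression

Let $x\in\{\pm1\}^n$, $\mu(x)\propto\exp(x^\top Wx/2)$ and $S=B^\top x$, where $B$ is any $n\times p$ matrix of covariates. Suppose the eigenvalues of $W$ lie in an interval of length $\rho<1$, and take $L=2\|B\|_{op}^2/(1-\rho)$. The quadratic perturbation lengthens this interval by at most $(1-\rho)/8$. By (1), Assumption 2 holds on all of $\mathbb R^p$. Theorems 1 and 3 thus apply with no relation between $n$ and $p$.

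## 5 Discussion

Under Assumptions 1–3, the logarithm of the optimal number of simulations is of order $\kappa$, up to factors logarithmic in $p$, for fixed accuracy and $2\le\kappa\le p$. For bounded $\kappa$ it is of exact order $\log^2p$.

These are complexity results, and we do not claim that the algorithms are practical as they stand. Algorithm 1 searches a very large set, and its output need not be cheap to evaluate. Algorithm 2 has neither defect, but it has a larger exponent and returns a sampler instead of a formula for $Z$. The lower bound does not apply to methods that exploit an explicit formula for $\mu$, or that simulate afresh for each draw. We do not claim that Assumption 2 covers the network example of Park and Haran, and their point process is not an exponential family.

Two questions remain open. One is the exact joint dependence on $\kappa$ and $p$. The other is whether $\exp\{O(\log^2p)\}$ can be attained in computing time.

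# Appendix

In Appendices A and C we take $L=1$, so that $\alpha=1/\kappa$. For random vectors $\|\cdot\|$ is the $L^2$ norm, and for random matrices it is the $L^2$ Frobenius norm. On a Gaussian space, $\Pi_D$ is the orthogonal projection onto polynomials of degree at most $D$. If $f_n$ is the Hermite component of $f$ of degree $n$, then
$$\|\nabla^kf\|^2=\sum_n n(n-1)\cdots(n-k+1)\,\|f_n\|^2.\tag{2}$$

## A Proof of Theorem 1

Call a model *admissible* if it satisfies Assumptions 1 and 2. Adding a constant vector to $S$ preserves admissibility.

### A.1 Approximation of the Mean Function by a Burgers Recursion

Fix an integer $J\ge2$ and put $h=1/(4J)$. Given a 1-Lipschitz map $G:\mathbb R^p\to\mathbb R^p$, set $M_J=G$ and define backwards
$$\bar M_j(y)=E\,M_{j+1}(y+\sqrt h\,\xi),\qquad M_j(y)=\bar M_j\big(y+hM_j(y)\big),\qquad\xi\sim\gamma.$$
Suppose $M_{j+1}$ is $\ell$-Lipschitz with $h\ell<1$. Then the second equation has a unique solution, which is smooth and $\ell/(1-h\ell)$-Lipschitz. The reciprocal of the Lipschitz bound falls by $h$ at each step, so every $M_j$ is $4/3$-Lipschitz.

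Given $Y_0$ and independent $\xi_1,\dots,\xi_J\sim\gamma$, define
$$X_j=M_j(Y_j),\qquad U_j=Y_j+hX_j,\qquad Y_{j+1}=U_j+\sqrt h\,\xi_{j+1}.\tag{3}$$
Since $X_j=\bar M_j(U_j)$, the sequence $(X_j)$ is a martingale.

**Lemma 1.** *Suppose $r^2\ge\log(4p)$. For every admissible model there is a 1-Lipschitz $G$ such that*
$$\sup_{\theta\in\Theta}|m(\theta)-M_0(\theta)|\le Cp\,e^{-r^2/4}+\sqrt{hp}.$$

*Proof.* Let $G^*(y)$ be the mean of $S$ under the law proportional to $e^{y\cdot S-|S|^2/8}\mu$. Its Jacobian is the covariance under that law. By Assumption 2, $G^*$ is 1-Lipschitz on the convex set
$$\Omega=\Theta+\tfrac14\,\mathrm{conv}\,m(\Theta)+[-r,r]^p.$$
Let $G$ be a 1-Lipschitz extension of $G^*|_\Omega$ to $\mathbb R^p$, which exists by Kirszbraun's theorem.

Fix $\theta\in\Theta$. Draw $S$ under $P_\theta$ and an independent Brownian motion $W$. Put $Y_t^*=\theta+tS+W_t$, with natural filtration $\mathcal F_t$, and let $X^*_t=E[S\mid\mathcal F_t]$. Bayes' formula gives $X^*_{1/4}=G^*(Y^*_{1/4})$. By the innovation theorem of filtering,
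$$B_t=Y_t^*-\theta-\int_0^tX_u^*\,du$$
is an $\mathcal F_t$-Brownian motion.

We first bound $\mathcal E=G^*(Y^*_{1/4})-G(Y^*_{1/4})$. Write $Y^*_{1/4}=y_0+v$, where $y_0=\theta+m(\theta)/4$. Assumption 2 at $t=0$ gives
$$\log E\,e^{\lambda(S_i-m_i(\theta))}\le\lambda^2/2\qquad\text{for }|\lambda|\le r.$$
Hence $\log Ee^{\pm3rv_i}\le45r^2/32$, and so
$$P(\mathcal E\ne0)\le P(|v|_\infty>r)\le2pe^{-r^2}\le\tfrac12 .$$
The same exponential moments bound the $L^4$ norms of $S-m(\theta)$ and $v$ by $C\sqrt p$. By Jensen's inequality and the Lipschitz property, $\mathcal E$ is within $C\sqrt p$ in $L^4$ of the constant $m(\theta)-G(y_0)$. Since $\mathcal E$ vanishes with probability at least one half, that constant has norm at most $C\sqrt p$. Hölder's inequality now gives $\|\mathcal E\|\le Cpe^{-r^2/4}$.

Run (3) from $Y_0=\theta$, with $\sqrt h\,\xi_{j+1}=B_{(j+1)h}-B_{jh}$. Both $X_j$ and $X^*_{jh}$ are $\mathcal F_{jh}$-martingales. Therefore $\|X_j-X^*_{jh}\|\le\delta:=\|X_J-X^*_{1/4}\|$ for all $j$. Moreover,
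$$\delta\le\|\mathcal E\|+\|Y_J-Y^*_{1/4}\|\le\|\mathcal E\|+\frac\delta4+h\sum_{j<J}\|X^*_{(j+1)h}-X^*_{jh}\|.$$
The squared increments sum to at most $\mathrm{tr}\,\mathrm{Cov}_\theta(S)\le p$, so the last term is at most $h\sqrt{Jp}=\sqrt{hp}/2$. The lemma follows because $|M_0(\theta)-m(\theta)|\le\delta$. ∎

### A.2 Determining Modes and Metric Entropy

Fix $T\in\mathcal C$ and run (3) from $Y_0=T(z)$, with $z\sim\gamma$. Every variable is now a function of the Gaussian vector $(z,\xi_1,\dots,\xi_J)$, of dimension $d=p(J+1)$. Put $a^2=\kappa+1/4$.

Take two 1-Lipschitz terminal maps $G,G'$, drive both chains by the same Gaussian vector, and set
$$u_j=(X_j-EX_j)-(X'_j-EX'_j).$$

**Lemma 2.** *If $0<\lambda\le1/h$ and $D\ge6a^2\lambda$, then*
$$\|u_0\|^2\le\tfrac\lambda4\,\|\Pi_Du_J\|^2+9pa^2e^{-\lambda/16}.$$

*Proof.* For $j<J$, let $H_j$ be the Jacobian of $\bar M_j$ at $U_j$, so that $\|H_j\|_{op}\le4/3$. Let $\nabla$ denote differentiation in all $d$ Gaussian variables. The chain rule and Gaussian integration by parts give
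$$\nabla X_j=H_j\nabla U_j,\qquad \sqrt h\,H_j=E[X_{j+1}\xi_{j+1}^\top\mid z,\xi_1,\dots,\xi_j].\tag{4}$$
Thus one matrix governs both the derivative of $X_j$ and its next increment.

*Step 1: Lipschitz bounds.* We have
$$U_j=T(z)+\sqrt h\sum_{1\le i\le j}\xi_i+h\sum_{0\le i\le j}X_i.$$
The first two terms together are $a$-Lipschitz. By (4),
$$\max_j\|\nabla U_j\|_{op}\le a+\tfrac13\max_j\|\nabla U_j\|_{op},$$
so this maximum is at most $3a/2$. The same decomposition shows that $Y_J$, and hence $X_J$, is $3a/2$-Lipschitz. The Gaussian Poincaré inequality gives
$$\|X_J-EX_J\|\le\tfrac32a\sqrt p.\tag{5}$$

*Step 2: derivatives of the difference.* Put $f_j=\|\nabla u_j\|$ and $k_j=\|H_j-H_j'\|$. From (4),
$$\nabla u_j=(H_j-H'_j)\nabla U_j+H_j'\,h\sum_{i\le j}\nabla u_i,$$
and therefore
$$f_j\le\tfrac32ak_j+\tfrac43h\sum_{i\le j}f_i.$$
Let $w_j=(1+\lambda h)^{-j}$, and write $[f]^2=h\sum_{j<J}w_jf_j^2$. The weights decrease, so Cauchy–Schwarz gives $\sqrt{w_j}\,h\sum_{i\le j}f_i\le[f]/2$. Hence $[f]\le\frac32a[k]+\frac13[f]$, which implies
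$$[f]^2\le6a^2[k]^2.\tag{6}$$

*Step 3: energy.* Put $e_j=\|u_j\|^2$. Since $(u_j)$ is a martingale, Bessel's inequality and (4) give
$$e_{j+1}-e_j=\|u_{j+1}-u_j\|^2\ge hk_j^2.$$
Multiply by $w_j$ and sum by parts, using $w_{j-1}-w_j=\lambda hw_j$. This yields
$$e_0+[k]^2\le w_{J-1}e_J+\lambda h\sum_{j<J}w_je_j.\tag{7}$$
The projection $\Pi_D$ commutes with conditioning on a subset of the coordinates, so $\|\Pi_Du_j\|\le\|\Pi_Du_J\|$. By (2),
$$e_j\le\|\Pi_Du_J\|^2+f_j^2/D.$$
Insert this into (7). By (6), the resulting term $\lambda[f]^2/D$ is at most $[k]^2$, and it cancels against the left side. Finally, $h\sum_{j<J}w_j\le1/4$ and $w_{J-1}\le e^{-\lambda/16}$, while $e_J\le9pa^2$ by (5). ∎

For an admissible model, let $\varphi=m\circ T-E_\gamma[m\circ T]$ be its centred regression function.

**Lemma 3.** *Let $\eta=\epsilon/(9\kappa^{3/2})$ and let $C_0$ be large enough. For every $T\in\mathcal C$ there is a finite set $\mathcal N$ of admissible models with*
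$$\log|\mathcal N|\le\exp\{C\kappa\log^2\Lambda\}$$
*such that every admissible $\varphi$ is within $\eta$, in $L^2(\gamma)$, of the function of some member of $\mathcal N$.*

*Proof.* Set $\lambda=16\log(72pa^2/\eta^2)$ and $D=\lceil6a^2\lambda\rceil$, so that $D\le C\kappa\log\Lambda$. Choose $J\le\Lambda^C$ with $\lambda h\le1$ and with the error in Lemma 1 at most $\eta/4$.

Attach to each model a map $G$ from Lemma 1, and then the vector $\Pi_D(X_J-EX_J)$. By (5), these vectors lie in a ball of radius $\frac32a\sqrt p$, in a space of dimension at most $p(d+1)^D$. Partition this ball into cells of diameter at most $\eta/\sqrt{2\lambda}$. By the volume bound, the logarithm of the number of cells can be kept below $Cp(d+1)^D\log\Lambda$.

For two models in one cell, Lemma 2 gives $\|u_0\|\le\eta/2$. Since $X_0=M_0\circ T$, their functions $\varphi$ differ by at most $\eta$. Keep one model from each occupied cell. ∎

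### A.3 Approximation Error of the Regression Step

Let $\varphi^*$ belong to the true model. Pair the simulations into independent triples $(z,S,S')$, where $S'$ comes from an independent particle. For each $\varphi$ from $\mathcal N$, the variable $\varphi(z)\cdot(S-S')$ has mean $\langle\varphi,\varphi^*\rangle$.

Both functions are centred and $\sqrt\kappa$-Lipschitz, so their $L^4$ norms are at most $C\sqrt{p\kappa}$. Also
$$E\big[|S-S'|^2\mid z\big]\le|\varphi^*(z)|^2+p(2+\kappa).$$
The variable therefore has variance at most $Cp^2\kappa^2$. With $Cp^2\kappa^2\eta^{-4}\log(|\mathcal N|/\delta)$ triples, the median-of-means estimates $\hat c(\varphi)$ of these inner products are all accurate to $\eta^2$, with probability at least $1-\delta$.

Select the member $\hat\varphi$ that minimises $\|\varphi\|^2-2\hat c(\varphi)$. On the event above, $\|\hat\varphi-\varphi^*\|^2\le5\eta^2$.

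Next estimate $E_\gamma[m\circ T]$ by a sample mean. By Chebyshev's inequality, $Cp\kappa/(\delta\eta^2)$ simulations give accuracy $\eta$ with probability $1-\delta$. We round this estimate to a fine lattice, so that the algorithm has countably many states and its choices are measurable. Shift the statistic of the selected model to have this mean. The result is an admissible $\hat A$ with
$$\|(\nabla\hat A-m)\circ T\|\le3\eta.\tag{8}$$

Take
$$K=\big\lceil(\kappa+1)\log\{(R+\sqrt{p\kappa})/\eta\}\big\rceil\le\Lambda^C,\qquad\delta=\frac1{20(K+1)}.$$
Then (8) holds in all rounds with probability at least $9/10$, and the total number of simulations is as stated in Theorem 1.

### A.4 Approximation Error of the Emulated Posterior

The posterior is $\kappa^{-1}$-strongly log-concave. Caffarelli's (2000) contraction theorem states that the Brenier map $T^*$ from $\gamma$ to such a measure is $\sqrt\kappa$-Lipschitz. Thus $T^*\in\mathcal C$.

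The set $\mathcal C$ is closed and convex in $L^2(\gamma)$. Define $\Psi(T)=\mathrm{KL}(T_\#\gamma\|\pi_0)$ on $\mathcal C$, and $\Psi=\infty$ elsewhere. This functional is lower semicontinuous. The negative entropy of $T_\#\gamma$ is convex under linear interpolation of gradients of convex functions (Ambrosio, Gigli and Savaré, 2008, Proposition 9.3.9). With Assumption 1, it follows that $\Psi$ is $\alpha_0$-strongly convex. Its proximal map is therefore $(1+\alpha_0)^{-1}$-Lipschitz.

Up to a constant, $\Psi(T)+E[A(T)-s\cdot T]$ equals $\mathrm{KL}(T_\#\gamma\|\pi)$, which $T^*$ minimises. Hence
$$T^*=\mathrm{prox}_\Psi(T^*-m\circ T^*+s).$$
Step 3 of Algorithm 1 applies the same map to $T_k$, with $\nabla\hat A_k$ in place of $m$. On $\Theta$, the map $\theta\mapsto\theta-m(\theta)$ is $(1-\alpha_1)$-Lipschitz, and $(1-\alpha_1)/(1+\alpha_0)\le\kappa/(\kappa+1)$. By (8),
$$\|T_{k+1}-T^*\|\le\frac\kappa{\kappa+1}\|T_k-T^*\|+3\eta.$$
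Since $\|T_0-T^*\|\le R+\sqrt{p\kappa}$, we obtain $\|T_K-T^*\|\le3(\kappa+2)\eta$.

The Hessians of $\hat A_K$ and $A$ both lie between $0$ and $I$ on $\Theta$, so $\nabla\hat A_K-m$ is 1-Lipschitz there. Using (8) once more,
$$\|\nabla\hat A_K-\nabla A\|_{L^2(\pi)}\le3(\kappa+3)\eta\le\epsilon/\sqrt\kappa.$$
Both $\pi$ and $\hat\pi$ are $\kappa^{-1}$-strongly log-concave. The Poincaré inequality for $\pi$ gives $\mathrm{Var}_\pi(\hat A_K-A)\le\epsilon^2$. The logarithmic Sobolev inequality for $\hat\pi$ gives $\mathrm{KL}(\pi\|\hat\pi)\le\epsilon^2/2$. Pinsker's inequality completes the proof. ∎

## B Proof of Theorem 2

The models in each family below share one support. Let $s$ be any value of $S$ on it, and take the prior $N(-s,I)$. Every posterior is then proportional to $e^{-|\theta|^2/2}/Z(\theta)$.

### B.1 A Reduction to Counting Characters

Let $\mathcal G$ be a subgroup of $\{\pm1\}^q$, and let $S(x)=\beta x$ with $\beta\in\{1,2\}$. Let $Q_\theta$ be the exponential family whose base measure is uniform on $\mathcal G$. Write $Z_0$ for its normalising function, $Q_\theta f$ for expectations, and $\sigma\propto e^{-|\theta|^2/2}/Z_0(\theta)$ for its posterior.

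**Lemma 4.** *Suppose $\mathrm{Cov}_{Q_\theta}(S)\preceq(\kappa/2)I$ for all $\theta$. Suppose that $M$ characters $\chi$ of $\mathcal G$ satisfy $\int(Q_\theta\chi)^2d\sigma\ge\lambda$, and that $p\ge Cq/\lambda$. Then there is a family as in Theorem 2 that requires at least $c\lambda M-C$ simulations.*

*Proof.* We may assume that $\lambda M$ exceeds a large constant.

*Step 1: many separated weights.* For a vector $\omega$ of independent fair signs, let $f_\omega=M^{-1/2}\sum\omega_\chi\chi$, summing over the $M$ characters. Inner products on $\mathcal G$ refer to the uniform law, so $f_\omega$ has norm one.

By Khintchine's inequality, $\langle\mathrm{sgn}f_\omega,f_\omega\rangle$ has mean at least $1/\sqrt3$. It is at most one, so it is at least $1/2$ with probability at least $1/7$. Draw $\lfloor e^{M/64}/3\rfloor$ independent vectors $\omega$ conditioned on this event. By Hoeffding's inequality and Parseval's identity, any two of them satisfy
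$$\langle\mathrm{sgn}f_{\omega'},f_\omega\rangle\le1/4,$$
except with probability $7e^{-M/32}$. By a union bound we may fix a draw for which this holds for all pairs.

Put $w=(3+\mathrm{sgn}f_\omega)/2$, which takes values in $[1,2]$. For two such weights, the projection of $w-w'$ on the $M$ characters has norm at least $1/8$.

For $y\in\mathcal G$, the sign change $\theta\mapsto y\theta$ preserves $\sigma$ and multiplies $Q_\theta\chi$ by $\chi(y)$. The functions $Q_\theta\chi$ for distinct characters are thus orthogonal in $L^2(\sigma)$. Hence
$$\|Q_\theta w-Q_\theta w'\|_{L^2(\sigma)}\ge\delta:=\sqrt\lambda/8.$$

*Step 2: separated posteriors.* Multiply the base measure by $w$. The resulting posterior has density $1/(I_wQ_\theta w)$ with respect to $\sigma$, for a constant $I_w\in[1/2,1]$. By the pigeonhole principle, we can keep a fraction $\delta/5$ of the weights whose constants agree to within $\delta/8$.

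For these weights, the functions $I_wQ_\theta w$ take values in $[1/2,2]$ and are $\delta/4$-separated in $L^2(\sigma)$. Their inverse square roots are therefore $\delta/24$-separated. Any two of the posteriors have Hellinger affinity at most $1-\delta^2/1152$.

The full model consists of $B=\lceil1152/\delta^2\rceil$ independent blocks with the same $w$. The remaining coordinates are signs with uniform base measure. Affinities multiply, so the full posteriors are at total variation distance at least $1-1/e>1/2$. An emulator with error at most $1/4$ identifies $w$.

*Step 3: the assumptions.* At every $\theta$, a block has density at most $2$ with respect to $Q_\theta$. Its covariance is therefore at most $\kappa I$. Since $|S|$ is constant, Assumption 2 holds with $L=\kappa$ and any $r$. Assumption 1 holds with $\alpha_0=1$ and $\alpha_1=0$. Integration by parts gives $|E_\pi\theta|=|E_\pi m(\theta)|\le2\sqrt p$, so Assumption 3 holds with $\tilde\theta=0$ and $R=2p$.

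*Step 4: information.* At any query point, a simulation has divergence at most $B\log2$ from one under the unweighted model. Take $w$ uniform on the retained weights. By the chain rule, $N$ adaptive simulations carry at most $NB\log2$ units of information about $w$. Fano's inequality gives
$$NB\log2\ge\tfrac23\{M/64-\log(C/\delta)\}-\log2.$$
Since $B$ is of order $1/\lambda$, the lemma follows. ∎

### B.2 The Cost of Dimension

Take $\mathcal G=\{\pm1\}^q$, with $q=\lfloor\sqrt p\rfloor$ and $\beta=1$. The covariance is at most $I$, and $\sigma$ is a product measure. A character of degree $k$ has $\int(Q_\theta\chi)^2d\sigma=\lambda_0^k$, where $\lambda_0=\int\tanh^2\theta_1\,d\sigma$ is an absolute constant in $(0,1)$.

Choose $k=\lfloor\log p/(4\log(1/\lambda_0))\rfloor$. Lemma 4 applies with $\lambda=\lambda_0^k\ge p^{-1/4}$ and $M=\binom qk\ge(q/k)^k$. It gives the lower bound $\exp(c\log^2p)$.

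### B.3 The Cost of Conditioning

By the Gilbert–Varshamov bound, for large $q_0$ there is a subgroup $\mathcal G_0\subset\{\pm1\}^{q_0}$ of size at least $e^{cq_0}$ whose distinct elements have inner product at most $q_0/8$. Take $\beta=2$. Then $|S|^2=4q_0$, and every covariance is at most $4q_0I$.

Let $V=|\theta|^2/2+\log Z_0$ and $m_0=\nabla\log Z_0$. Integration by parts under $\sigma$ gives $E[\theta\cdot\nabla V]=q_0$ and $E\,\Delta V=E|\nabla V|^2$. Therefore
$$5q_0-E|m_0|^2=E|\theta+m_0|^2=E|m_0|^2+2q_0-E|\theta|^2,$$
and so $E|m_0|^2\ge3q_0/2$.

On the other hand, $|m_0|^2$ is the expected inner product of two independent draws of $S$. Thus
$$|m_0(\theta)|^2\le4q_0\Big\{\sum_xQ_\theta(x)^2+\frac18\Big\}.$$
It follows that $E\sum_xQ_\theta(x)^2\ge1/4$. By Parseval's identity, this expectation is the average of $\int(Q_\theta\chi)^2d\sigma$ over all characters. Each of these integrals is at most one, so at least $|\mathcal G_0|/7$ of them are at least $1/8$.

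Now take $\mathcal G=\mathcal G_0^k$, with
$$q_0=\lfloor\kappa/C_1\rfloor,\qquad k=\lceil\log_{16}(2p/\kappa)\rceil,$$
where $C_1\ge8$ is a large constant. Products of the characters just found give $\lambda=8^{-k}$ and $M\ge(|\mathcal G_0|/7)^k$. The covariance is block diagonal, hence at most $(\kappa/2)I$. The dimension condition holds because $kq_08^k\le32p/C_1$.

If $\kappa$ exceeds a large constant, Lemma 4 gives the lower bound $\exp\{c\kappa\log(2p/\kappa)\}$. For smaller $\kappa$, this bound already follows from B.2. Taking the larger of the two bounds proves Theorem 2. Together with Theorem 1, it gives Corollary 1. ∎

## C Proof of Theorem 3

For a smooth map $F$, let $|F|_k$ be the supremum of the operator norm of $\nabla^kF/k!$, viewed as a linear map on $k$-tensors with the Frobenius norm. Operator norms multiply under tensor products, so Faà di Bruno's formula can be bounded term by term in these norms.

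### C.1 Dimension-Free Derivative Bounds

Let $Y=\theta+S/4+\xi/2$, where $S$ is drawn under $P_\theta$ and $\xi\sim\gamma$. Its law $\rho_\theta$ has density proportional to
$$e^{-2|y-\theta|^2}\int e^{y\cdot S-|S|^2/8}\,d\mu.$$
By Assumption 2 on $\mathbb R^p$, this law is 3-strongly log-concave, so it has Poincaré constant at most $1/3$.

Put $\ell(v,y)=d\rho_{\theta+v}/d\rho_\theta$ and $\ell_k(y)=\nabla_v^k\ell(0,y)$. Then $E\ell_k=0$ for $k\ge1$, and $\nabla_y\ell=4v\ell$. For a symmetric tensor $B$ with slices $B_i$, this gives
$$\partial_{y_i}\langle B,\ell_k\rangle=4k\langle B_i,\ell_{k-1}\rangle.$$
The Poincaré inequality and induction yield $\|\langle B,\ell_k\rangle\|\le(4/\sqrt3)^kk!\,|B|$.

Now $m(\theta)=4(E_\theta Y-\theta)$. For $k\ge2$ we therefore have $\nabla^km[B]=4\,\mathrm{Cov}(Y,\langle B,\ell_k\rangle)$. Since $\mathrm{Cov}(Y)\preceq I/3$,
$$|m|_k\le(4/\sqrt3)^{k+1}\le4^k\qquad(k\ge2).\tag{9}$$

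### C.2 Polynomial Approximation of the Langevin Chain

Let $V=A-s\cdot\theta+\alpha_0|\theta|^2/2$, so that $\kappa^{-1}I\preceq\nabla^2V\preceq2I$. Consider the chain
$$\vartheta^*_0=\vartheta_0,\qquad\vartheta^*_{j+1}=\vartheta_j^*-\tau\nabla V(\vartheta_j^*)+\sqrt{2\tau}\,\xi_{j+1}.$$
For $\tau\le1/(16\kappa)$, Theorem 1 of Vempala and Wibisono (2019) gives
$$\mathrm{KL}(\vartheta^*_J\|\pi)\le e^{-\tau J/\kappa}\,\mathrm{KL}(\vartheta_0\|\pi)+32\tau p\kappa.$$
The logarithmic Sobolev inequality, together with $E_\pi\nabla V=0$, bounds the initial divergence by $C\kappa(R^2+p\kappa)$. Take $\tau=\epsilon^2/(128p\kappa)$. For some $J\le\Lambda^C$, the law of $\vartheta^*_J$ is then within $\epsilon/2$ of $\pi$ in total variation.

Regard each $\vartheta_j^*$ as a function of the $d=p(J+1)$ Gaussian inputs, and put $c_k=\max_{j\le J}|\vartheta_j^*|_k$. The recursion
$$|\vartheta^*_{j+1}|_1^2\le(1-\tau/\kappa)^2|\vartheta^*_j|_1^2+2\tau$$
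gives $c_1\le\sqrt{2\kappa}$. For $k\ge2$, the term of Faà di Bruno's formula containing the $k$th derivative contracts by $1-\tau/\kappa$. The other terms are controlled by (9). Hence
$$c_k\le\kappa\sum_{l\ge2}4^l\sum_{k_1+\dots+k_l=k}c_{k_1}\cdots c_{k_l},$$
where all $k_i\ge1$.

Set $x=1/(200\kappa^{3/2})$ and $\Sigma_n=\sum_{1\le k\le n}c_kx^k$. Then
$$\Sigma_n\le c_1x+\kappa\sum_{l\ge2}(4\Sigma_{n-1})^l,$$
and induction gives $\Sigma_n\le1/(64\kappa)$. In particular, $c_k\le x^{-k}$.

Put $\eta=\epsilon\sqrt\tau/(4J)$, $k=\lceil\log_2(\sqrt p/\eta)\rceil$ and $D=\lceil8k^2/x^2\rceil$. Then $D\le C\kappa^3\log^2\Lambda$. By (2),
$$\|\vartheta_j^*-\Pi_D\vartheta_j^*\|^2\le\frac{p\,(k!)^2x^{-2k}}{(D/2)^k}\le p\,4^{-k}\le\eta^2.\tag{10}$$

### C.3 Approximation Error of the Polynomial Emulator

Suppose that $\|F_j-\Pi_D(m\circ\vartheta_j)\|\le\eta$. The polynomial $\vartheta_j$ has degree at most $D$. Thus $\vartheta_{j+1}$ is within $\eta$ of
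$$\Pi_D\big[\vartheta_j-\tau\nabla V(\vartheta_j)+\sqrt{2\tau}\,\xi_{j+1}\big].$$
Both $\Pi_D$ and $\theta\mapsto\theta-\tau\nabla V(\theta)$ are contractions. With (10), this gives
$$\|\vartheta_{j+1}-\vartheta^*_{j+1}\|\le\|\vartheta_j-\vartheta_j^*\|+2\eta.\tag{11}$$

If all earlier estimates were this accurate, then $\|\vartheta_j-\vartheta^*_j\|\le1$, and so $\|\vartheta_j-E\vartheta_j\|^2\le Cp\kappa$. Since $m$ is 1-Lipschitz,
$$E\big[|S-S'|^2\mid g\big]\le Cp\kappa+2|\vartheta_j(g)-E\vartheta_j|^2.$$
Gaussian hypercontractivity gives $\|f\|_{L^4}\le3^{D/2}\|f\|$ for polynomials of degree at most $D$. Each coefficient of $F_j$ is therefore an unbiased estimate with variance at most $Cp\kappa9^D/N$. There are at most $(d+1)^D$ coefficients. By Markov's inequality, the choice
$$N=\big\lceil CJp\kappa\,9^D(d+1)^D/\eta^2\big\rceil$$
makes each step fail with conditional probability at most $1/(10J)$.

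With probability at least $9/10$, (11) thus gives $\|\vartheta_J-\vartheta_J^*\|\le2J\eta$. Each of these two variables equals $\sqrt{2\tau}\,\xi_J$ plus a term independent of $\xi_J$. Conditioning on the earlier inputs and comparing two Gaussians shows that their laws differ by at most $2J\eta/\sqrt\tau=\epsilon/2$ in total variation. Hence $\|\hat\pi-\pi\|_{TV}\le\epsilon$.

Every cost is polynomial in $N$, $J$ and $(d+1)^D$, and so is at most $\exp\{C\kappa^3\log^3\Lambda\}$. ∎
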